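# What all solutions of the inverse maxent problem have in common

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive distribution on finitely many worlds is the maximum entropy model (*ME-model*) of many sets of probabilistic conditionals. We determine which conditionals follow from all of them. Suppose that a hidden set of conditionals takes its probabilities from a distribution $Q$. For almost all $Q$, every knowledge base with the same ME-model logically entails the hidden one, whatever its size, its formulas and its probabilities. The inverse maxent problem then has a unique weakest solution, which can be identified in the limit from samples. This entailment theorem fails for every Rényi entropy of positive rational order other than 1. More generally, let the hidden probabilities obey rational linear equations, and let solutions use auxiliary atoms which ME leaves uniform and independent. Then, for almost all admissible probabilities, a consequence of the hidden knowledge base is shared by all solutions iff it is orthogonal to the kernel of the ME-model. The proofs rest on the transcendence theorems of Ax and Baker.

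## 1 Introduction

Inductive representation replaces the many models of a knowledge base by a single one. Kern-Isberner [7] proposed to understand knowledge discovery as the reversal of this step. Her *inverse maxent problem* asks for a set of probabilistic conditionals whose ME-model is a given distribution $P$. Such conditionals are taken to be the central knowledge in $P$.

This interpretation needs a justification, because the problem has many solutions. A list of all values of $P$ is one of them. If arbitrary linear constraints were allowed, the single equation $\sum_\omega Q(\omega)\log P(\omega)=\sum_\omega P(\omega)\log P(\omega)$ in the unknown $Q$ would be another. So it is not clear that a solution has anything to do with the knowledge from which $P$ was built.

In this paper, we show that for conditionals it almost always has. For almost all probabilities, *every solution entails the hidden knowledge base* (Corollary 8). Thus the one model selected by ME determines the whole set of models from which it was selected. Counting parameters does not explain this, since a competing solution may have far more conditionals than the hidden one, each with a freely chosen real probability.

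We derive this from an exact description of the knowledge common to all solutions, auxiliary atoms being allowed. For every positive $P$, this knowledge is a linear space which we call the *core* of $P$ (Theorem 6). Our main theorem computes the core from the hidden knowledge base and the kernel of $P$, that is, the group of multiplicative relations among its values (Theorem 7). The theorem holds almost everywhere in any rational affine family of probabilities. In particular, it covers tied probabilities, and every single rational knowledge base with a positive model.

The closest earlier work is [7] and its continuation [8, 3]. There, conditionals are constructed from the kernel, guided by the assumption that $P$ represents the hidden conditionals *faithfully*. We prove that this assumption holds for almost all probabilities. We also show that the smallest solutions are classified by a family of kernels, and not by a single one. For Bayesian networks, the corresponding results are due to Meek [11] and to Verma and Pearl [16]. Inverse entropy problems for moment constraints are discussed in [6], and Ax's theorem was applied to Gibbs manifolds in [14]. To our knowledge, none of this work establishes entailment between solutions.

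Section 2 fixes notation, and Section 3 introduces the core. The main theorem is proved in Section 4. Section 5 describes the smallest solutions and recovers them from data. Section 6 contains examples and the comparison with other entropies, and Section 7 lists open questions.

## 2 Basic notions and tools

Let $\mathcal L$ be a propositional language with finitely many atoms and with set of worlds $\Omega$. We identify a formula with its indicator vector in $\mathbb R^\Omega$. We write $\mathbf 1$ for the constant vector, and $\langle g,h\rangle=\sum_\omega g(\omega)h(\omega)$.

A distribution $Q$ is a *model* of the probabilistic conditional $(B|A)[x]$ iff $Q(AB)=xQ(A)$. This means $\langle f,Q\rangle=0$ for the *constraint vector*
$$f=AB-x\cdot A .$$
A *knowledge base* $\mathcal B$ is a finite set of probabilistic conditionals, and $U(\mathcal B)$ is the real span of their constraint vectors. We say that $\mathcal B$ *entails* a vector $g$ iff $\langle g,Q\rangle=0$ for all models $Q$ of $\mathcal B$. Entailing a conditional is the same as entailing its constraint vector. The model of greatest entropy $H(Q)=-\langle Q,\log Q\rangle$ is denoted by $ME(\mathcal B)$. For positive $P$, set
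$$\gamma_P=\log P+H(P)\mathbf 1,\qquad\text{so that }\langle\gamma_P,P\rangle=0 .$$

**Lemma 1** *Let $\mathcal B$ have a positive model.*

*(i) $\mathcal B$ entails $g$ iff $g\in U(\mathcal B)$.*

*(ii) $ME(\mathcal B)$ is positive. A positive model $P$ equals $ME(\mathcal B)$ iff $\gamma_P\in U(\mathcal B)$.*

*Proof.* Every vector of $U(\mathcal B)^\perp$ close to a positive model is a multiple of a model. So the models span $U(\mathcal B)^\perp$, which gives (i). Moving from a model with a zero towards a positive model increases $H$ with infinite initial slope, so $ME(\mathcal B)$ is positive. By concavity, a positive model $P$ is optimal iff $\log P\in U(\mathcal B)+\mathbb R\mathbf 1$. Pairing with $P$ shows that the coefficient of $\mathbf 1$ is $-H(P)$. ■

A conditional $(B|A)$ is *proper* iff both $AB$ and $A\overline B$ are satisfiable. We identify conditionals for which these two vectors agree, so there are finitely many conditionals over $\mathcal L$. The letters $\mathcal R,\mathcal S,\mathcal T$ denote sets of proper conditionals without probabilities. For $\mathcal R=\{(B_1|A_1),\dots,(B_m|A_m)\}$, let $\mathcal R[x]$ be the knowledge base with probabilities $x=(x_1,\dots,x_m)$. For positive $Q$, let $\mathcal R^Q$ be the one with $x_i=Q(B_i|A_i)$.

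We use the kernels of [7], written additively. Let $V(\mathcal R)$ be the span of all vectors $A_iB_i$ and $A_i\overline{B_i}$, and let $\mathbb Z_0^\Omega$ be the group of integer vectors with sum zero. Then
$$\ker\sigma_{\mathcal R}=\mathbb Z^\Omega\cap V(\mathcal R)^\perp,\qquad \ker_0\sigma_{\mathcal R}=\mathbb Z_0^\Omega\cap V(\mathcal R)^\perp,$$
$$\ker_0P=\{v\in\mathbb Z_0^\Omega\mid\langle v,\log P\rangle=0\}.$$
If $P=ME(\mathcal R[x])$ is positive, Lemma 1 gives $\ker_0\sigma_{\mathcal R}\subseteq\ker_0P$. The representation is *faithful* iff equality holds.

## 3 The core of a distribution

Let $P$ be a positive distribution over $\mathcal L$. If $\mathcal L'$ arises from $\mathcal L$ by adding finitely many atoms, possibly none, let $P'$ be the product of $P$ with the uniform distribution on the new atoms. We regard vectors in $\mathbb R^\Omega$ as functions on the worlds of $\mathcal L'$ which ignore the new atoms. Then $\gamma_{P'}=\gamma_P$. So a knowledge base with ME-model $P$ has ME-model $P'$ when it is read in $\mathcal L'$.

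**Definition 2** A *solution* for $P$ is a knowledge base over some such $\mathcal L'$ whose ME-model is $P'$. A vector in $\mathbb R^\Omega$, or a probabilistic conditional over $\mathcal L$, is *necessary* for $P$ iff every solution entails it.

Let $K_P$ be the subfield of $\mathbb R$ generated by the values of $P$. A subspace is *defined over* $K_P$ iff it is spanned by vectors with entries in $K_P$. Equivalently, it is cut out by linear forms with coefficients in $K_P$. Intersections of such spaces are again defined over $K_P$.

**Definition 3** The *core* of $P$, written $\operatorname{core}P$, is the smallest subspace of $\mathbb R^\Omega$ which is defined over $K_P$ and contains $\gamma_P$.

Note that $\operatorname{core}P\subseteq P^\perp$.

**Lemma 4** *Let $\gamma_P=\sum_j\mu_jg_j$, where $g_j\in K_P^\Omega$ and the real numbers $\mu_j$ are linearly independent over $K_P$. Then the $g_j$ span $\operatorname{core}P$.*

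*Proof.* Their span is defined over $K_P$ and contains $\gamma_P$. A linear form over $K_P$ which vanishes on $\gamma_P$ vanishes on each $g_j$. ■

The next lemma shows that conditionals can express any homogeneous linear equations over $K_P$ which $P$ satisfies. As in von Staudt's constructions in projective geometry, we build the equations one arithmetical operation at a time.

**Lemma 5** *Let $C\subseteq P^\perp$ be a subspace defined over $K_P$. Then there is a knowledge base $\mathcal B$ over some $\mathcal L'$ which has $P'$ as a model and satisfies $U(\mathcal B)\cap\mathbb R^\Omega=C$.*

*Proof.* Let $g_1,\dots,g_r\in K_P^\Omega$ span $C$, and consider the system
$$\sum_\omega P(\omega)g_j(\omega)\,\tau_\omega=0\qquad(1\le j\le r)\tag{1}$$
in real unknowns $\tau_\omega$. We first replace it, using auxiliary unknowns, by finitely many equations of the form
$$P(\omega)(y_1-y_2)=P(\nu)(y_3-y_4).\tag{2}$$
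Here $\omega,\nu\in\Omega$, and the unknowns $y_i$ need not be distinct.

Introduce an unknown $o$, and let each unknown $y$ stand for the quantity $y-o$. Equations (2) with $\omega=\nu$ and $y_4=o$ express sums and differences of such quantities, and the vanishing of a quantity. Equations (2) with $y_2=y_4=o$ express multiplication by $P(\omega)/P(\nu)$.

The coefficients of each equation (1) sum to zero, so $\tau_\omega$ may be replaced by $\tau_\omega-o$. The ratios $P(\omega)/P(\nu)$ generate $K_P$, so after clearing denominators the coefficients are integer polynomials in these ratios. We compute each left-hand side step by step, with a new unknown for each step, and require the result to vanish. The solutions of the resulting system (2) project exactly onto those of (1).

Now add atoms. Call the set of worlds of $\mathcal L'$ extending $\omega$ the *cell* of $\omega$. Write an arbitrary real function $Q$ on these worlds as $Q=P'\cdot t$. For disjoint nonempty sets of worlds $Y,Z$, let $[Y:Z]$ be the conditional $(Y|Y\vee Z)$ with its probability under $P'$. Its constraint says that the $P'$-weighted means of $t$ on $Y$ and on $Z$ agree.

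We label some worlds by unknowns, always choosing worlds not labelled before, and put the following conditionals into $\mathcal B$.

1. For each equation (2), choose $e_1,e_2$ in the cell of $\omega$ and $e_3,e_4$ in the cell of $\nu$. Label $e_i$ by $y_i$ and add $[\{e_1,e_4\}:\{e_2,e_3\}]$. This is equation (2) for the values $t(e_i)$.
2. For each $\omega$, label a world $e_\omega$ of its cell by $\tau_\omega$. Add $[\{e_\omega\}:Z]$, where $Z$ is the rest of the cell. This says that $t(e_\omega)$ is the mean of $t$ on the cell, which is $Q(\omega)/P(\omega)$.
3. For any two worlds $e,e'$ with the same label, add $[\{e\}:\{e'\}]$.

Take so many atoms that every cell keeps an unlabelled world. If $Q\in U(\mathcal B)^\perp$, then $\tau_\omega=Q(\omega)/P(\omega)$ solves (1). Conversely, a solution of (1) extends to a solution of (2), which defines $t$ on the labelled worlds. The remaining values of $t$ can be chosen to give each cell the required mean.

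So the marginals on $\Omega$ of the vectors in $U(\mathcal B)^\perp$ form exactly the space $C^\perp$. Taking orthogonal complements gives the claim. ■

**Theorem 6** *For every positive $P$, the necessary vectors are exactly those in $\operatorname{core}P$. There is a single solution which entails no other vector in $\mathbb R^\Omega$.*

*Proof.* Let $\mathcal B$ be a solution. Each of its conditionals with satisfiable antecedent has probability $P'(B|A)\in K_P$, and the others have constraint vector $0$. So $U(\mathcal B)\cap\mathbb R^\Omega$ is defined over $K_P$. It contains $\gamma_P$ by Lemma 1, and hence contains the core.

Conversely, apply Lemma 5 to $C=\operatorname{core}P$. By Lemma 1, the resulting knowledge base is a solution, and the vectors in $\mathbb R^\Omega$ which it entails are those in $C$. ■

## 4 Cores and kernels

Computing the core requires knowing all linear relations among the *logarithms* of the values of $P$ whose coefficients are built from the values themselves. We use the following two results.

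**Ax's theorem** [1, Theorem 3]. *Let $F$ be a field of characteristic zero with derivations $D_1,\dots,D_e$ and field of common constants $C$. Let $y_1,\dots,y_d\in F$ be linearly independent over $\mathbb Q$ modulo $C$, and let nonzero $z_1,\dots,z_d\in F$ satisfy $D_jz_i=z_iD_jy_i$ for all $i,j$. Then*
$$\operatorname{trdeg}_C C(y,z)\ge d+\operatorname{rank}(D_jy_i).$$

**Baker's theorem** [2, Theorem 2.1]. *Logarithms of algebraic numbers which are linearly independent over $\mathbb Q$ are linearly independent over the algebraic numbers.*

Fix $\mathcal R$ with $m$ conditionals, and call $x$ *admissible* iff $\mathcal R[x]$ has a positive model. Let $X\subseteq\mathbb R^m$ be an affine subspace given by equations with rational coefficients. For instance, some probabilities may be fixed rational numbers, some may be equal to each other, and the rest may be free. "Almost all" refers to Lebesgue measure on $X$. If $X$ is a point, no exception is allowed.

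**Theorem 7** *For almost all admissible $x\in X$, the distribution $P=ME(\mathcal R[x])$ satisfies*
$$\operatorname{core}P=U(\mathcal R[x])\cap(\ker_0P)^\perp,\tag{3}$$
*and this space has dimension at least $\dim X$.*

*Proof.* Write $e=\dim X$, $U_x=U(\mathcal R[x])$ and $P_x=ME(\mathcal R[x])$. Use $e$ of the $x_i$ as coordinates on $X$, and let $\mathbb Q(X)$ be the field of rational functions in them.

*Preparation.* The admissible set is semialgebraic, so it differs from its interior in $X$ by a null set. Outside a proper algebraic subset of $X$, a fixed selection of constraint vectors is a basis of $U_x$. It suffices to treat an open ball $O$ of admissible points which avoids this subset.

The selected vectors are orthogonal to $P_x$, so together with $\mathbf 1$ they are still independent. The Hessian of $H$ is negative definite. Hence the implicit function theorem applies to the Lagrange equations, and $P_x$ is real analytic on $O$. Define
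$$\Lambda_1=\{v\in\mathbb Z_0^\Omega\mid\langle v,\log P_x\rangle\text{ is constant on }O\}.$$
Let $\Lambda\subseteq\Lambda_1$ consist of those $v$ for which the constant is $0$, and set $W_1=\Lambda_1^\perp\subseteq W=\Lambda^\perp$. A nonzero analytic function vanishes only on a null set, so
$$\ker_0P_x=\Lambda\quad\text{for almost all }x\in O.\tag{4}$$

By linear algebra over $\mathbb Q(X)$, there are vectors $g_1,\dots,g_r$, with entries polynomial in $x$ over $\mathbb Q$, and a number $s\le r$ with the following property. Outside a proper algebraic subset, $g_1,\dots,g_s$ is a basis of $U_x\cap W_1$, and $g_1,\dots,g_r$ is a basis of $U_x\cap W$. Passing to countably many smaller balls, we may assume this throughout $O$. By analyticity, this does not change $\Lambda$ or $\Lambda_1$.

Since $\gamma_{P_x}\in U_x\cap W$, we have
$$\gamma_{P_x}=\sum_{j=1}^r\mu_j(x)\,g_j(x)\tag{5}$$
with analytic functions $\mu_j$. Let $F$ be the field of fractions of the real analytic functions on $O$. Let $E\subseteq F$ be the subfield generated over $\mathbb R$ by the functions $P_x(\omega)$. It contains each $x_i=P_x(B_i|A_i)$.

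*Step 1: $\mu_{s+1},\dots,\mu_r$ lie in $E$.* The constants $\langle v,\log P_x\rangle$, for $v\in\Lambda_1$, form a finitely generated subgroup of $\mathbb R$. Choose a basis $\ell_i=\langle v_i,\log P_x\rangle$ of it. The $\ell_i$ are linearly independent over $\mathbb Q$, and the $v_i$ generate $\Lambda_1$ together with $\Lambda$.

A vector of $W$ orthogonal to all $v_i$ therefore lies in $W_1$. So the matrix $G=(\langle v_i,g_j\rangle)_{i,\;j>s}$ has independent columns, and it has a left inverse $M$ over $\mathbb Q(X)$. Pairing (5) with the $v_i$ gives
$$(\mu_{s+1},\dots,\mu_r)^{\mathsf T}=M\ell,\tag{6}$$
which proves the claim.

*Step 2: $\mu_1,\dots,\mu_s$ are algebraically independent over $E$, and $s\ge e$.* Put $d=|\Omega|-1-\operatorname{rank}\Lambda_1$. Fix a world $\omega_0$, and let
$$z_\omega=P_x(\omega)/P_x(\omega_0),\qquad y_\omega=\log z_\omega .$$
Modulo constants, the $y_\omega$ span a $\mathbb Q$-space of dimension $d$. Their Jacobian has rank $e$, because $x$ is a smooth function of them. By (5) and Step 1, they lie in $E(\mu_1,\dots,\mu_s)$. Ax's theorem, applied to $d$ of them which form a basis, yields
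$$\operatorname{trdeg}_{\mathbb R}E(\mu_1,\dots,\mu_s)\ge d+e.\tag{7}$$

On the other hand, the pair $(x,p)$ with $p=P_x$ satisfies the rational equations
$$\langle\mathbf 1,p\rangle=1,\qquad\prod_\omega p(\omega)^{v(\omega)}=\mathrm{const}_v,\qquad\langle g_j(x),p\rangle=0\quad(j\le s),\tag{8}$$
where $v$ runs through a basis of $\Lambda_1$. These are $|\Omega|-d+s$ equations. Up to nonzero factors, their gradients with respect to $p$ are $\mathbf 1$, the vectors $v/p$, and $g_1,\dots,g_s$.

These gradients are linearly independent. Indeed, a dependence would give $v/p=w$, with $v$ in the real span of $\Lambda_1$ and $w$ in the span of $\mathbf 1,g_1,\dots,g_s$. Since $w\in W_1$, we get
$$\sum_\omega v(\omega)^2/p(\omega)=\langle v,w\rangle=0.$$
So $v=w=0$. As $\mathbf 1,g_1,\dots,g_s$ are independent, the dependence is trivial.

The transcendence degree of $E$ is the dimension of its space of $\mathbb R$-derivations. A derivation is determined by its values on the $e+|\Omega|$ coordinates of $(x,p)$, and these values lie in the kernel of the Jacobian of (8). Hence
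$$\operatorname{trdeg}_{\mathbb R}E\le d+e-s .$$
Together with (7), this proves the algebraic independence.

The field $E$ is also generated by $p$ alone. The same argument, using only the first $|\Omega|-d$ equations of (8), gives $\operatorname{trdeg}_{\mathbb R}E\le d$. So (7) implies $s\ge e$.

*Step 3: if $c_1,\dots,c_r$ are integer polynomials in the functions $P_x(\omega)$ and $\sum_jc_j\mu_j=0$ on $O$, then all $c_j$ vanish on $O$.* Steps 1 and 2 give $c_1=\dots=c_s=0$. With $c=(c_{s+1},\dots,c_r)$, equation (6) then gives $cM\ell=0$.

Let $x\in O$ be a rational point at which $M$ is defined. By Lemma 1, $P_x$ is the only positive model $p$ of $\mathcal R[x]$ with $\prod_\omega p(\omega)^{v(\omega)}=1$ for all $v$ in an integer basis of $(U_x+\mathbb R\mathbf 1)^\perp$. So it is the unique real solution of a system of polynomial equations and inequalities over $\mathbb Q$, and its values are algebraic.

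It follows that the entries of $(cM)(x)$ are algebraic, and that the constants $\ell_i$ are logarithms of algebraic numbers. By Baker's theorem, $(cM)(x)=0$. Such points $x$ are dense in $O$. Hence $cM=0$, and $c=cMG=0$.

*Step 4: conclusion.* There are only countably many tuples $(c_1,\dots,c_r)$ of integer polynomials. So for almost all $x$, a function $\sum_jc_j\mu_j$ vanishes at $x$ only if it vanishes identically. For these $x$, Step 3 shows that the numbers $\mu_j(x)$ are linearly independent over $K_{P_x}$. The entries of $g_j(x)$ lie in this field, so Lemma 4 gives $\operatorname{core}P_x=U_x\cap W$. By (4), this is (3). The dimension is $r\ge s\ge e$. ■

When the probabilities are not restricted, nothing is lost. To include conditionals which depend on each other, we take the probabilities from an underlying distribution $Q$, and use Lebesgue measure on the simplex.

**Corollary 8** *For almost all $Q$, the following holds for every $\mathcal R$, with $P=ME(\mathcal R^Q)$.*

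*(i) Every solution for $P$ entails $\mathcal R^Q$.*

*(ii) Up to logical equivalence, $\mathcal R^Q$ is the unique weakest solution over $\mathcal L$. Every solution over $\mathcal L$ with the least number of conditionals is equivalent to it.*

*(iii) $P$ represents $\mathcal R$ faithfully.*

*Proof.* Consider a set $\mathcal R_0$ of $m$ conditionals, and the open set of positive $Q$ at which their constraint vectors $f_i$ are independent. The derivative of $Q(B_i|A_i)$ in a direction $\delta\perp\mathbf 1$ is $\langle f_i,\delta\rangle/Q(A_i)$. So the map $Q\mapsto x$ is a submersion into $\mathbb R^m$ on this set, and preimages of null sets are null.

Apply Theorem 7 with $X=\mathbb R^m$. For almost all $Q$ in the open set, (3) holds and the core has dimension at least $m$. It is therefore all of $U(\mathcal R_0^Q)$.

There are finitely many sets $\mathcal R_0$, and every $\mathcal R^Q$ is equivalent to a subset with independent constraint vectors. So for almost all $Q$ and all $\mathcal R$,
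$$\operatorname{core}P=U(\mathcal R^Q)\subseteq(\ker_0P)^\perp .$$
Now (i) follows from Theorem 6. Every solution $\mathcal B$ over $\mathcal L$ has $U(\mathcal B)\supseteq U(\mathcal R^Q)$, and some solution has only $\dim U(\mathcal R^Q)$ members. This gives (ii).

For (iii), let $v\in\ker_0P$. Then $\langle v,A_iB_i\rangle=x_i\langle v,A_i\rangle$ for every conditional in $\mathcal R$. Almost always $x_i$ is irrational, so both integers vanish, and $v\in\ker_0\sigma_{\mathcal R}$. ■

Two further special cases describe exactly when knowledge is lost.

**Corollary 9** *(i) Suppose that no $x_i$ is constant on $X$. Then for almost all admissible $x\in X$, all conditionals of $\mathcal R[x]$ are necessary for $ME(\mathcal R[x])$ iff the representation is faithful.*

*(ii) Let $x$ be rational and admissible, with independent constraint vectors $f_i$. Write $\gamma_P=\sum_i(\log\alpha_i)f_i$ for $P=ME(\mathcal R[x])$. Then all conditionals of $\mathcal R[x]$ are necessary iff the $\alpha_i$ are multiplicatively independent.*

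*Proof.* By Theorems 6 and 7, all conditionals are necessary iff all $f_i$ are orthogonal to $\ker_0P$. For irrational $x_i$ this is equivalent to faithfulness, as in the preceding proof. This gives (i).

For (ii), take $X=\{x\}$. For $v\in\mathbb Z_0^\Omega$, we have $\langle v,\log P\rangle=\sum_i\langle v,f_i\rangle\log\alpha_i$. The vectors $(\langle v,f_i\rangle)_i$ form a lattice of full rank in $\mathbb Q^m$. So the orthogonality holds iff the $\log\alpha_i$ satisfy no nontrivial rational relation. ■

## 5 Identifying the hidden conditionals

Corollary 8 determines the hidden knowledge up to logical equivalence. We now describe which sets of conditionals remain indistinguishable.

Let $d(\mathcal T)=\dim V(\mathcal T)$, and let $\rho(\mathcal R)$ be the minimum of $\sum_j(d(\mathcal R_j)-1)$ over all partitions of $\mathcal R$ into nonempty sets $\mathcal R_j$. Each conditional $(B|A)$ gives a plane spanned by $AB$ and $A\overline B$. Its constraint vector under $Q$ spans the intersection of this plane with $Q^\perp$. Lovász's formula for the span of the intersections of given subspaces with a generic hyperplane ([10], see also [15]) states that
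$$\dim U(\mathcal R^Q)=\rho(\mathcal R)\quad\text{for almost all }Q.\tag{9}$$

**Definition 10** The *blocks* of $\mathcal R$ are the parts of a partition which attains $\rho(\mathcal R)$ and, subject to this, has the fewest parts. The groups $\ker\sigma_{\mathcal R_j}$ of the blocks are the *block kernels* of $\mathcal R$.

The next proof also shows that the block kernels do not depend on the choice of partition.

**Proposition 11** *For almost all $Q$, we have $U(\mathcal R^Q)=U(\mathcal S^Q)$ iff $\mathcal R$ and $\mathcal S$ have the same set of block kernels.*

*Proof.* Let (9) hold for all sets of conditionals, and drop $Q$ from the notation. Call a nonempty $\mathcal T$ *tight* iff $\dim U(\mathcal T)=d(\mathcal T)-1$, that is, iff $U(\mathcal T)=V(\mathcal T)\cap Q^\perp$. By (9), the parts of any minimizing partition are tight, and the sum of their spaces $U$ is direct.

Let $\mathcal R_j$ be the blocks of $\mathcal R$. We claim that every tight $\mathcal T$ with $U(\mathcal T)\subseteq U(\mathcal R)$ satisfies $V(\mathcal T)\subseteq V(\mathcal R_j)$ for some $j$.

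Suppose first that the plane of each member of $\mathcal T$ lies in some $V(\mathcal R_j)$. Split $\mathcal T$ accordingly into nonempty sets $\mathcal T_j$, $j\in J$. Tightness gives $d(\mathcal T)-1\le\sum_{j\in J}(d(\mathcal T_j)-1)$, and so
$$d\Big(\bigcup_{j\in J}\mathcal R_j\Big)-1\;\le\; d(\mathcal T)-1+\sum_{j\in J}\big(d(\mathcal R_j)-d(\mathcal T_j)\big)\;\le\;\sum_{j\in J}\big(d(\mathcal R_j)-1\big).$$
Merging these blocks therefore gives a minimizing partition. Hence $|J|=1$, as claimed.

It remains to see that the supposition always holds. Let $\varphi\notin\mathcal R$ have its constraint vector $f$ in $U(\mathcal R)$. Let $\mathcal T'\cup\{\varphi\}$, with $\mathcal T'\subseteq\mathcal R$, be its part in a minimizing partition of $\mathcal R\cup\{\varphi\}$. By directness, $f\in U(\mathcal T')$. So $\dim U(\mathcal T')=d(\mathcal T'\cup\{\varphi\})-1$. This forces $\mathcal T'$ to be tight and $V(\mathcal T')$ to contain the plane of $\varphi$. By the first case, $V(\mathcal T')$ lies in some $V(\mathcal R_j)$. The claim follows.

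By directness, the spaces $V(\mathcal R_j)$ are pairwise incomparable. They are thus exactly the maximal spaces $V(\mathcal T)$ with $\mathcal T$ tight and $U(\mathcal T)\subseteq U(\mathcal R)$, and so they are determined by $U(\mathcal R)$. Conversely, $U(\mathcal R)=\sum_j(V(\mathcal R_j)\cap Q^\perp)$. Finally, $V(\mathcal R_j)$ and $\ker\sigma_{\mathcal R_j}$ determine each other. ■

**Theorem 12** *For almost all $Q$, the following holds for every $\mathcal R$, with $P=ME(\mathcal R^Q)$. The smallest solutions over $\mathcal L$ have $\rho(\mathcal R)$ members. They are the knowledge bases $\mathcal S^P$ of this size for which $\mathcal S$ has the same block kernels as $\mathcal R$.*

*If moreover $d(\mathcal T)\ge|\mathcal T|+2$ for all $\mathcal T\subseteq\mathcal R$ with $|\mathcal T|\ge2$, then $\mathcal R^Q$ is the only smallest solution over $\mathcal L$, up to replacing $(B|A)[x]$ by $(\overline B|A)[1-x]$.*

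*Proof.* An improper conditional with a positive model has constraint vector $0$, so a smallest solution has the form $\mathcal S^P$. By Corollary 8 and (9), it has size $\rho(\mathcal R)$ and is equivalent to $\mathcal R^Q$. Then $Q$ is a model of it, so $\mathcal S^P=\mathcal S^Q$, and Proposition 11 applies. Conversely, if the block kernels agree, then $\mathcal S^Q$ is equivalent to $\mathcal R^Q$. It is therefore a solution and equals $\mathcal S^P$.

Under the additional condition, a part with $k\ge2$ members contributes at least $k+1$ to the sum defining $\rho$. So all blocks are singletons. A plane spanned by two disjoint indicator vectors determines this pair, which gives the last statement. ■

In the last case, the distribution reveals the exact antecedent of every rule, and hence its direction.

Exact knowledge of $P$ is not needed for any of this. Let $P_n$ be the empirical distribution of $n$ independent samples from $P$. Fix a stock $\mathcal D$ of proper conditionals, for example all of them, or those with a literal as consequent and a conjunction of literals as antecedent. *Accept* $\mathcal S\subseteq\mathcal D$ iff $P_n$ is positive and $\gamma_{P_n}$ is within distance $n^{-1/3}$ of a linear combination of the constraint vectors of $\mathcal S^{P_n}$ with coefficients in $[-\log n,\log n]$. Let $\mathcal S_n$ be an accepted set of least size, if there is one.

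**Theorem 13** *Let $\mathcal R\subseteq\mathcal D$, and let $P=ME(\mathcal R[x])$ be positive. Suppose that all conditionals of $\mathcal R[x]$ are necessary, as in Corollary 8. Then with probability one, $\mathcal S_n^P$ is logically equivalent to $\mathcal R[x]$ for all large $n$, and the differences between the probabilities in $\mathcal S_n^{P_n}$ and in $\mathcal S_n^P$ tend to zero.*

*Proof.* We follow the usual consistency argument of model selection (cf. [5]). Almost surely, $\|P_n-P\|=O(n^{-2/5})$, and the same bound holds for $\gamma_{P_n}-\gamma_P$ and for the errors in the constraint vectors.

If $\mathcal S^P$ is a solution, the coefficients which represent $\gamma_P$ give distance $O(n^{-2/5})$. So $\mathcal S$ is eventually accepted. Otherwise $\gamma_P$ has a distance $\delta>0$ from $U(\mathcal S^P)$. Every permitted combination then has distance at least $\delta-O(n^{-2/5}\log n)$, so $\mathcal S$ is eventually rejected.

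There are finitely many sets $\mathcal S$. Hence $\mathcal S_n^P$ is eventually a solution with at most $\dim U(\mathcal R[x])$ members. It entails $\mathcal R[x]$, so the two are equivalent. ■

## 6 Examples – what is kept and what is lost

**Example 14** For the distribution of students ($a$), young people ($b$) and singles ($c$) in [7], the method of that paper finds
$$\mathcal S=\{(a|\top),(c|\top),(b|a),(b|c)\}.$$
The table given there agrees to within $0.0002$ with the ME-model of $\mathcal R=\{(b|a),(b|c)\}$ with probabilities $0.8$ and $0.7$. Since $V(\mathcal S)=V(\mathcal R)+\mathbb R\mathbf 1$, we have $\ker_0\sigma_{\mathcal R}=\ker_0\sigma_{\mathcal S}$. So this kernel cannot distinguish the two sets, although their block kernels differ.

Here $d(\mathcal R)=4$. By Corollary 8 and Theorem 12, for almost all values of the two probabilities, every solution entails the two rules of $\mathcal R$, and they form the only smallest solution. If $\mathcal S$ is the hidden set, then for almost all probabilities all four of its rules are necessary. ■

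**Example 15** Let $\mathcal B=\{(a|\top)[x],(b|\top)[y]\}$, with constraint vectors $f_1,f_2$. The numbers $\alpha_i$ of Corollary 9 are the odds $x/(1-x)$ and $y/(1-y)$.

For $(x,y)=(2/3,3/4)$ the odds are $2$ and $3$, so both rules are necessary. For $(2/3,4/5)$ they are $2$ and $4$. The core is then spanned by $f_1+2f_2$, and neither rule is necessary.

For $x=y\ne1/2$, the core is spanned by $f_1+f_2$. Only the average of the two probabilities is kept, which is the kind of statement made by the aggregating semantics of [9]. Here the loss is visible without auxiliary atoms: $\{(ab|\top)[x^2],(\overline a\,\overline b|\top)[(1-x)^2]\}$ is a solution which entails neither rule. ■

Finally, we replace $H$ by the Rényi entropy $H_q(Q)=\frac1{1-q}\log\sum_\omega Q(\omega)^q$, with $q>0$ and $q\ne1$. For $q=2$, this gives the minimum distance inference process [13]. Solutions are now understood with respect to $H_q$.

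**Proposition 16** *(i) If $q\ge2$ is an integer, every positive $P$ has a solution whose entailed vectors in $\mathbb R^\Omega$ form a space of dimension at most one.*

*(ii) Let $q\neq1$ be any positive rational number, let $x,y\ne1/2$, and suppose that the $H_q$-model $P$ of $\{(a|\top)[x],(b|\top)[y]\}$ is positive. Then some solution for $P$ entails neither rule.*

*Proof.* Put $u=P^{q-1}$. The optimality criterion of Lemma 1 holds for $H_q$ with $\gamma_P=u-\langle u,P\rangle\mathbf 1$, and adding atoms only rescales this vector. So the proof of Theorem 6 applies unchanged. In (i), $\gamma_P\in K_P^\Omega$, and the core is its span.

In (ii), write $\gamma_P=\lambda_1f_1+\lambda_2f_2$. If $\lambda_1=0$, then $P$ does not depend on $a$, and $x=1/2$. So $\lambda_1\ne0$, and likewise $\lambda_2\ne0$. We have
$$u(ab)-u(a\overline b)-u(\overline ab)+u(\overline a\,\overline b)=0.\tag{10}$$
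Since $u$ is positive and $\lambda_1\lambda_2\neq0$, no nonempty proper subsum vanishes.

We use a classical fact on real radicals (cf. [12]). Let $w>0$ have a power in $K_P$, and let its degree over $K_P$ be $k\ge2$. All its conjugates have modulus $w$, so the constant term of its minimal polynomial is $\pm w^k$. The minimal polynomial is therefore $T^k-w^k$, and $w$ has trace zero.

Divide (10) by $u(ab)$, and take the trace from the field generated by the four ratios down to $K_P$. It follows that the terms whose ratios lie in $K_P$ form a vanishing subsum. So all four ratios lie in $K_P$, and $\gamma_P$ is a multiple of a vector in $K_P^\Omega$. The core is the line spanned by $\lambda_1f_1+\lambda_2f_2$, which contains neither $f_1$ nor $f_2$. ■

The positivity assumption in (ii) holds for all $(x,y)$ near $(1/2,1/2)$. There are only countably many sizes of $\mathcal L'$, so one of them serves a non-null set of pairs $(x,y)$. In that language, Corollary 8(i) is false for $H_q$. Among the Rényi entropies of positive rational order, Shannon's is thus the only one for which it holds in every language.

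## 7 Outlook

For almost all probabilities, the conditionals which generate a distribution by ME are, up to logical equivalence, a property of that distribution. Any procedure which solves the inverse maxent problem returns knowledge which entails them.

Our results concern what can be identified, and they make no claim of efficiency. The estimator of Theorem 13 searches through all subsets of the stock, and we have no bound on the number of samples it needs. Such a bound seems to require a quantitative form of Step 2 in the proof of Theorem 7. The algebraic methods for ME-models with integer constraints (see [4]) may be useful for computing cores of rational knowledge bases.

Two structural questions also remain. When the core is smaller than the hidden knowledge, Theorem 6 uses auxiliary atoms to attain it, and the solutions within a fixed language may have more in common. Moreover, we have not decided whether Corollary 8 holds for Rényi entropies of irrational order.
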